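# LARGE WEIGHTS ARE NOT ENOUGH: A WEIGHT-FREE BOUND ON THE GRADIENT HORIZON OF NOISY TANH NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent network can use a gradient only while its size stays predictable. Recent work shows that, under full-rank inputs and regularity conditions, the log-gradient of a saturating network diffuses with variance $\sigma^2>0$. That result treats one network at a time, so it leaves open whether better weights can postpone the dispersion indefinitely. We show that they cannot, for tanh networks of width $d$ with Gaussian noise of fixed strength in every pre-activation direction. For all weights and biases, the log-gradient after $m$ steps lies in a given interval of length two with probability at most $m^{-1/2}\exp(Cd^6(1+\log^*(md))^2)$, where $\log^*$ is the iterated logarithm and $C$ depends only on the noise strength. The usable horizon is therefore bounded independently of the weights, and $\sigma\ge\exp(-Cd^6(1+\log^*\|W\|)^2)$ whenever the central limit theorem holds. Three constructions, each started from a chosen state, show how far this can be improved. With large weights, the horizon is unbounded for a single arctangent unit, and for three tanh units of which two share an input. With tanh and full-rank noise, it can reach order $d^2/\log^3d$.

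## 1 INTRODUCTION

Learning long-range dependencies requires control of the Jacobian $J_{0\to m}=\partial h_m/\partial h_0$. Gradient flossing (Engelken, 2023) controls its exponential growth rate, the top Lyapunov exponent $\lambda_1$. *Drift is not enough* (Anonymous, 2026) identifies a second obstruction. For saturating networks with full-rank inputs, under regularity conditions, it proves that for every unit vector $v$,

$$X_m:=\log\|J_{0\to m}v\|=\lambda_1m+\sigma\sqrt m\,Z_m,\qquad Z_m\xrightarrow{d}\mathcal N(0,1),\tag{1}$$

with $\sigma>0$. It calls this positivity a diffusive floor.

Positivity for each network does not limit what training could achieve. The proof is by contradiction and states no bound on $\sigma$, and the time at which (1) becomes accurate depends on the weights. Large weights also bring a new resource. Saturated units carry information while carrying almost no gradient, so they can measure the fluctuations of the gradient and cancel them by feedback. A bound valid for all weights must withstand every such controller. We prove such a bound, and we build controllers that succeed once its hypotheses are relaxed.

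**Contributions.**

(i) **A weight-free dispersion bound.** For tanh networks of fixed width under full-rank Gaussian noise, $X_m$ spreads over a range of at least $m^{1/2-o(1)}$, uniformly over all weights and biases (Theorem 3.1). The exponent $1/2$ is optimal.

(ii) **A quantitative floor.** In the same setting, the usable horizon is bounded independently of the weights, and $\sigma$ has a lower bound that depends on them only through $\log^*\|W\|$ (Corollary 3.2).

(iii) **Limits to improvement.** No weight-free horizon bound covers all the activations allowed by Anonymous (2026), or tanh with one input direction missing. For tanh with full-rank noise, any such bound must be at least nearly quadratic in the width (Theorem 4.1).

### 1.1 Related work

**Fluctuations of gradients.** The closest result is Proposition 4.2 of Anonymous (2026), described above. For feedforward networks with independent random weights, Hanin & Nica (2020) obtain log-gradient variance of order depth over width, and Kogler et al. (2026) prove a central limit theorem for the log-norm of leaky ReLU activations. Our weights may be chosen adversarially. In the opposite direction, Mo (2026) shows that an exact continuous symmetry keeps some tangent vectors of a recurrent map bounded above and below.

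**Lower bounds on fluctuations.** Several of our ideas come from localization theory. Schenker (2009) and Drogin (2025) bound the fluctuations of logarithms of matrix products by conditioning until the summands are independent. Binder et al. (2013) scale all the variables in one slice of a strip and compare degrees of polynomials. In those models the disorder is independent, whereas here past noise steers future Jacobians through arbitrarily large weights. The use of Khovanskii's theorem to obtain weight-independent bounds for sigmoidal networks goes back to Karpinski & Macintyre (1997).

## 2 SETUP

Consider

$$h_t=\tanh a_t,\qquad a_t=Wh_{t-1}+b_t+s\xi_t,\qquad h_0\in[-1,1]^d.\tag{2}$$

Put $D_t=\operatorname{diag}(1-h_{t,i}^2)$, so that $J_{0\to m}=D_mW\cdots D_1W$. Define $X_m$ as in (1), with $\log0=-\infty$.

**Standing assumption.**

**Assumption 1 (Full-rank noise).** The $\xi_t$ are independent $\mathcal N(0,I_d)$ vectors, $s\in(0,1]$, and $W$ and the $b_t$ are deterministic.

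Our bounds are uniform in $(b_t)$, so by conditioning they also hold when $(b_t)$ is any data stream independent of $(\xi_t)$. In particular, they cover an i.i.d. Gaussian drive $W_uu_t$ with covariance at least $s^2I$.

For $\kappa>1$ and $\alpha\in(0,1)$, the *usable horizon* is

$$m^*(\kappa,\alpha)=\sup\{m:\ \mathbb P(|X_t|\le\log\kappa)\ge1-\alpha\ \text{ for all }t\le m\}.$$

This is a finite-time version of the horizon that Anonymous (2026) computes to leading order from (1). We write $\log^*x$ for the number of times the logarithm must be applied to $x$ to obtain a value at most $1$. Constants $C$ depend only on $s$ and may change between occurrences.

## 3 DISPERSION FOR ALL WEIGHTS

**Theorem 3.1 (Weight-free anti-concentration).** *Under Assumption 1, for every $d$, $W$, $(b_t)$, $h_0$, unit vector $v$ and $m\ge1$, the network (2) satisfies*

$$\sup_{y\in\mathbb R}\mathbb P(|X_m-y|\le1)\le\frac{\exp(Cd^6\Lambda^2)}{\sqrt m},\qquad \Lambda=1+\log^*\min\{md,\|W\|\}.$$

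The matrix $W$ need not be invertible, dense or critical. For any network obeying (1), the pigeonhole principle bounds the left side below by a positive multiple of $m^{-1/2}$ for large $m$. At fixed width, the theorem is thus optimal up to a factor that grows more slowly than every fixed iterate of $\log m$.

**Corollary 3.2 (Horizon and floor).** *Under the same hypotheses:*

*(i) $m^*(\kappa,\alpha)$ is bounded by a finite function of $(d,s,\kappa,\alpha)$ alone. With the other arguments fixed, this function is $(\log\kappa)^{2+o(1)}$ as $\kappa\to\infty$, and $\exp(d^{6+o(1)})$ as $d\to\infty$.*

*(ii) If $(X_m-\lambda_1m)/\sqrt m$ converges in distribution to $\mathcal N(0,\sigma^2)$, then*

$$\sigma\ge\exp\big(-Cd^6(1+\log^*\|W\|)^2\big).$$

**Proof strategy.** We seek a change of the noise over a short block that rescales the transported vector while fixing its direction and the final state. No controller can detect such a change afterwards.

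Large weights may amplify a change so much that later noise cannot absorb it. However, $\tanh'$ has exponential tails. If a pre-activation has sensitivity $S\gg1$, each edge leaving it typically has gain below $e^{-\sqrt S}$ or above $e^{\sqrt S}$. A perturbation therefore either becomes cheap to absorb or climbs a tower of exponentials, which it can do for only $O(1+\log^*\|W\|)$ steps.

We combine $2d+1$ such perturbations so that their side effects cancel, and show that their intended effect survives. Finally, on the event $|X_m-y|\le1$, units of very high sensitivity are unlikely to contribute to the gradient. Discarding them removes the dependence on $\|W\|$. Appendix B gives the proofs.

## 4 BEYOND THE HYPOTHESES: FEEDBACK CANCELS DISPERSION

**Theorem 4.1 (Three constructions).** *Fix $s=1/100$ and $\alpha\in(0,1)$. There is $\kappa=\kappa(\alpha)$ such that each statement below holds for suitable recurrent weights, constant biases, initial state and unit vector $v$. The recurrent matrix can be taken invertible with no zero entry.*

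*(i) **Slow saturation.** For every $m$, a single unit with activation $\phi(a)=\frac2\pi\arctan\frac{\pi a}2$ and noise $s\xi_t$ has $m^*(\kappa,\alpha)\ge m$. Here any $\kappa>1$ works.*

*(ii) **One missing input direction.** For every $m$, three tanh units with noise $s(\xi_t,\xi_t,\xi'_t)$, where the $\xi_t,\xi_t'$ are independent standard Gaussian scalars, have $m^*(\kappa,\alpha)\ge m$.*

*(iii) **Nearly quadratic horizon.** For every large $d$, a tanh network satisfying Assumption 1 has $m^*(\kappa,\alpha)\ge cd^2/\log^3d$, where $c>0$ is absolute.*

The networks in (i) satisfy every hypothesis of Proposition 4.2 of Anonymous (2026). Each has $\sigma>0$, yet their horizons are unbounded. In (ii), every unit still receives noise of full strength. Part (iii) exceeds the horizon of order $d$ suggested by averaging independent fluctuations.

**Proof strategy.** Far in its tail, the arctangent is almost linear on the scale of the noise, which gives (i). In (ii), a tiny difference between two units undergoes the same random gain as the gradient, and a saturated third unit regulates that difference. In (iii), saturated units measure the gain of one carrier unit, add up the measurements, and regulate the sum. Appendix C gives the proofs.

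## 5 DISCUSSION

**Implications.** Strict positivity of $\sigma$ holds for a broad class of activations, but a limit on what weights can achieve depends on how the activation saturates. For tanh under full-rank Gaussian noise, no regularizer can extend the horizon indefinitely at fixed width and noise strength.

**Limitations and open problems.** We do not prove that $\inf_W\sigma>0$, because the factor involving $\log^*\|W\|$ remains in Corollary 3.2(ii). The dependence on width is also unresolved: in the setting of Theorem 4.1(iii), the best horizon lies between $d^{2-o(1)}$ and $\exp(d^{6+o(1)})$. The constructions concern finite horizons from chosen initial states. They do not show that $\sigma$ can vanish, or that training finds them.

## REFERENCES

Anonymous. Drift is not enough: A diffusive floor for gradient propagation in recurrent networks. Under review at ICLR 2027, 2026.

I. Binder, M. Goldstein, and M. Voda. On fluctuations and localization length for the Anderson model on a strip. arXiv:1310.0514, 2013.

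R. Drogin. Localization of one-dimensional random band matrices. arXiv:2508.05802, 2025.

R. Engelken. Gradient flossing: Improving gradient descent through dynamic control of Jacobians. *NeurIPS*, 2023.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376:287–322, 2020.

M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176, 1997.

A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

C. Kogler, T. Schwarz, and S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949, 2026.

H. H. Mo. Symmetry, defects, and diffusion in continuous-memory recurrent networks. arXiv:2605.03338, 2026.

B. A. Rogozin. On the increase of dispersion of sums of independent random variables. *Theory of Probability and Its Applications*, 6, 1961.

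J. Schenker. Eigenvector localization for random band matrices with power law band width. *Communications in Mathematical Physics*, 290:1065–1097, 2009.

## A BACKGROUND

**Theorem A.1 (Khovanskii, 1991; one-variable case).** *Let $f_1,\dots,f_N$ be analytic on $\mathbb R$, with each $f_j'$ a polynomial of degree at most $\beta_0$ in $f_1,\dots,f_j$. A polynomial $F$ of degree at most $\beta$ in the $f_j$ has at most $2^{N(N-1)/2}\beta(\beta_0+\beta)^N$ simple zeros.*

If $F\not\equiv0$, twice this number bounds all its distinct zeros. Indeed, take any finite set of zeros. For small generic $\delta$, each has a nearby simple zero of $F-\delta$ or $F+\delta$.

**Theorem A.2 (Kolmogorov–Rogozin; Rogozin, 1961).** *Let $Q(X,\ell)=\sup_y\mathbb P(X\in[y,y+\ell])$. For independent $\Delta_j$ and $0<\varepsilon\le\ell$,*

$$Q\Big(\sum_j\Delta_j,\ell\Big)\le\frac{C\ell}{\varepsilon}\Big(\sum_j\big(1-Q(\Delta_j,\varepsilon)\big)\Big)^{-1/2},$$

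*where $C$ is absolute.*

## B DEFERRED PROOFS FOR SECTION 3

### B.1 Proof roadmap and notation

A *node* is a pair $n=(t,i)$. A run of $k$ steps has $N=kd$ nodes, ordered by time and then by index. We regard $h=(h_n)$ as a function of $\xi\in\mathbb R^N$. Given the earlier nodes, $a_n$ is Gaussian with variance $s^2$. Hence $h$ has a density, and a nonzero polynomial in $h$ is almost surely nonzero.

Write $D_n=1-h_n^2$. The edge $(t-1,i)\to(t,j)$ has *gain* $|W_{ji}|D_{t-1,i}$. For $t\ge2$, the *sensitivity* $S_{t,j}$ is the largest gain entering $(t,j)$. Set $S_{1,j}=0$.

Given a level $L$, call a node *pruned* if $S_n>L$. Let $\Pi_t$ set the pruned coordinates at time $t$ to zero, and define

$$\tilde v_0=v,\qquad\tilde v_t=\Pi_tD_tW\tilde v_{t-1},\qquad\tilde X_t=\log\|\tilde v_t\|.$$

Pruning does not alter the hidden states.

Appendix B.2 gives three estimates that do not depend on the weights. Appendix B.3 proves that $\tilde X$ fluctuates within each block, B.4 compares $\tilde X$ with $X$, and B.5 combines the blocks.

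### B.2 Three weight-free estimates

For a polynomial $P$ in $N$ variables, put $\epsilon_n=\operatorname{sign}h_n$ and

$$P^*=\max\{|P(z)|:\ z\in\mathbb C^N,\ |1-\epsilon_nz_n|\le1-|h_n|\text{ for all }n\}.$$

For complex $|\lambda|\le1$, the value

$$h_n(\lambda)=\epsilon_n\sqrt{1-\lambda D_n}\tag{3}$$

is an admissible $z_n$, because $1-\sqrt{1-x}$ has nonnegative Taylor coefficients. This substitution is analytic in $\lambda$ and replaces $D_n$ by $\lambda D_n$.

**Lemma B.1 (No cancellation).** *Let $P$ have degree at most $q\ge1$ in each variable, and let $p\in(0,1)$. With probability at least $1-p$,*

$$P^*\le\Big(\frac{3(2q+2)^N}{ps}\Big)^{qN}|P(h)|.$$

*Proof.* Expand $P$ in the variables $y_n=1-\epsilon_nh_n$, and let $M_P$ be the sum of the absolute values of its monomials. Then $P^*\le M_P$. For $\tau\le1$, let $f_N$ be the supremum over $P$ of the probability that $M_P>(3/\tau)^{qN}|P(h)|$. Clearly $f_0=0$.

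Condition on the first $N-1$ nodes. For each sign of $h_N$, write

$$P=\sum_{j\le q}P_j^\pm y^j=c\prod_l(y-z_l),\qquad y=1\mp h_N.$$

On the corresponding half-line, $|d\log y/da_N|\ge1$. Hence, except with probability $2q\tau/s$, every nonzero root for the realized sign satisfies $|\log y-\log|z_l||\ge\tau$. Then $|y-z_l|\ge(\tau/3)(y+|z_l|)$ for every root, so

$$\sum_j|P_j^\pm|y^j\le|c|\prod_l(y+|z_l|)\le(3/\tau)^q|P(h)|.$$

Applying the definition of $f_{N-1}$ to the $2q+2$ fixed polynomials $P_j^\pm$ gives $f_N\le2q\tau/s+(2q+2)f_{N-1}$. Thus $f_N\le(2q+2)^N\tau/s$. Take $\tau=ps(2q+2)^{-N}$. ∎

**Lemma B.2 (From derivatives to anti-concentration).** *Let $V(h)$ and $U(h)$ be polynomial vectors, with $U$ taking values in $\mathbb R^N$, and let $P(h)$ be a polynomial. Suppose all have total degree at most $\beta\ge2$. On $\{\xi:V\ne0\}$, let $X=\log\|V\|$, and let $Y$ be a smooth vector-valued function such that*

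$$U\cdot\nabla_\xi Y=0,\qquad U\cdot\nabla_\xi X=P.$$

*Then for every measurable $\psi$ and all $M,\varepsilon>0$,*

$$\mathbb P\big(V\ne0,\ P\ne0,\ \|U\|\le M|P|,\ |X-\psi(Y)|<\varepsilon\big)\le e^{CN^2}\beta^{CN}M\varepsilon.$$

*Proof.* By almost sure approximation and Fatou's lemma, we may assume that $\psi$ is smooth. Let $Z=U/P$, let $\Phi$ be $X-\psi(Y)$ clipped to $[-\varepsilon,\varepsilon]$, and put

$$\Omega_\delta=\{\|V\|^2\ge\delta,\ P^2\ge\delta,\ \|U\|^2\le M^2P^2,\ \|\xi\|_\infty\le1/\delta\}.$$

Almost everywhere on this compact set, $Z\cdot\nabla\Phi=\mathbf 1\{|X-\psi(Y)|<\varepsilon\}$.

Fix a line parallel to the $n$-th axis. By the chain rule, $h_1,\dots,h_N$ satisfy the hypothesis of Theorem A.1 along it, with $\beta_0=2N$. Apply the theorem to the three polynomials defining $\Omega_\delta$ and to the numerator of $\partial_nZ_n$. It follows that the line meets $\Omega_\delta$ in at most $e^{CN^2}\beta^{CN}$ intervals, on each of which $Z_n$ is monotone and bounded by $M$.

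Let $\gamma$ be the standard Gaussian density. On each such interval $I$, integration by parts gives

$$\Big|\int_IZ_n\gamma\,\partial_n\Phi\,d\xi_n\Big|\le\varepsilon\Big(2\sup_I|Z_n\gamma|+\int_I|\partial_n(Z_n\gamma)|\,d\xi_n\Big)\le CM\varepsilon.$$

Sum over the intervals, integrate the other coordinates, sum over $n$, and let $\delta\downarrow0$. ∎

**Lemma B.3 (Gap in the gains).** *Let $A\ge1$. Except with probability $Ckd^3/\sqrt A$, every edge leaving a node with $S_n>A$ has gain at most $e^{-\sqrt{S_n}}$ or at least $e^{\sqrt{S_n}}$.*

*Proof.* Fix $n=(t,j)$ with $t\ge2$, an incoming edge from $(t-1,i)$ with gain $g$, and an outgoing weight $W_{lj}\ne0$. Since $\log\operatorname{sech}^2a=-2|a|+O(1)$, the set

$$B_x=\{a:\ |\log(|W_{lj}|\operatorname{sech}^2a)|<\sqrt{2x}\}$$

has length at most $C\sqrt x$ for $x\ge1$.

With the other noise coordinates fixed, $a_n$ is monotone in $\xi_{t-1,i}$, and its derivative has modulus $sg$. A change of variables gives $\mathbb P(g>x,\ a_n\in B_x)\le C/\sqrt x$. This covers every violation with $S_n=g\in(x,2x]$. Sum over $x=A,2A,4A,\dots$ and over $t,i,j,l$. ∎

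### B.3 Fluctuation within a block

Put $T=2\log^*L+1$ and $k=2dT+2$.

**Proposition B.4 (Undetectable rescaling).** *Allow the pruned set at time $1$ to be any fixed set. On $\{\tilde v_k\ne0\}$, let $Y=(a_k,\tilde v_k\tilde v_k^\top/\|\tilde v_k\|^2)$. With $\varepsilon_0=\exp(-Cd^6T^2)$, every measurable $\psi$ satisfies*

$$\mathbb P\big(\tilde v_k\ne0,\ |\tilde X_k-\psi(Y)|<\varepsilon_0\big)\le\tfrac12.$$

*Proof.* Choose $M_0=CN$, and then $A_1=C(kd)^6$, with sufficiently large constants. We may then assume the following:

- $A_1\ge\max\{100,dM_0\}$, and $d(\log x)^4\le x$ for all $x\ge A_1$.
- The event $\mathcal G$ on which all $|h_n|\ge1/M_0$ and the conclusion of Lemma B.3 holds with $A=A_1$ has probability at least $3/4$.

Let $A_{j+1}=e^{\sqrt{A_j}}$. This sequence increases, and $A_{j+2}\ge e^{A_j}$ because $e^{\sqrt x/2}\ge x$ for $x\ge100$. Hence $A_T\ge L$.

*Step 1: the perturbations.* For $r=1,\dots,2d+1$, put $t_r=1+(r-1)T<k$. Call a node at time $t>t_r$ *$r$-active* if its sensitivity exceeds $A_{t-t_r}$. Then

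$$\text{every $r$-active node at a time }t\ge t_r+T\text{ is pruned.}\tag{4}$$

The pruned set and the $2d+1$ active sets form a *pattern*. At most $2^{(2d+2)N}$ patterns can occur. Fix one, and treat its sets as independent of $\xi$ in the definitions below.

Let $H_r=\prod_ih_{t_r,i}$, and define $x^r\in\mathbb R^N$ as follows.

- For $t<t_r$, let $x_t^r=0$.
- At time $t_r$, let $x^r_n=-H_r/(2h_n)$ on unpruned nodes, and $x_n^r=0$ on pruned nodes.
- For $t>t_r$, let $x_t^r$ equal $WD_{t-1}x^r_{t-1}$ on $r$-active nodes, and zero elsewhere.

Put $\zeta^r_t=(x^r_t-WD_{t-1}x^r_{t-1})/s$. The derivative of $a$ in the noise direction $\zeta^r$ is $x^r$. Since $\partial\log D_n/\partial a_n=-2h_n$, the derivative of $\tilde v_k$ in that direction is $H_r\tilde v_k+z^r$, where

$$z^r=\sum_{t>t_r}(\Pi_kD_kW)\cdots(\Pi_{t+1}D_{t+1}W)\operatorname{diag}(-2h_{t,i}x^r_{t,i})\,\tilde v_t.\tag{5}$$

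The vectors $x^r$ and $\zeta^r$ are polynomials of degree at most $3$ in each $h_n$. The vector $z^r$ has degree at most $5$ in each $h_n$.

*Step 2: their cost.* Suppose that $\mathcal G$ holds and the fixed pattern occurs. We claim that

$$|x_n^r|\le|H_r|S_n^2\ \text{ on $r$-active nodes},\qquad\|\zeta^r\|_\infty\le|H_r|A_1^2/s.\tag{6}$$

Divide throughout by $|H_r|$. At time $t_r$, the displacement is at most $M_0$. At time $t_r+1$, the entry of $WD_{t_r}x^r_{t_r}$ at node $n$ is at most $dM_0S_n\le A_1S_n$. This is at most $S_n^2$ if $n$ is active, and at most $A_1^2$ otherwise.

For the induction, take an edge of gain $g$ from an active node $n'$ at time $t_r+j$ to a node $n$. There are two cases.

- If $g\le e^{-\sqrt{S_{n'}}}$, the edge contributes at most $S_{n'}^2e^{-\sqrt{S_{n'}}}\le1$.
- If $g\ge e^{\sqrt{S_{n'}}}$, then $S_n\ge g>A_{j+1}$, so $n$ is active. The edge contributes at most $g(\log g)^4\le S_n(\log S_n)^4$.

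An inactive node therefore receives at most $d$, and an active node at most $dS_n(\log S_n)^4\le S_n^2$. This proves (6).

*Step 3: cancelling the side effects.* Form the $2d\times(2d+1)$ polynomial matrix with columns $(x_k^r,z^r)$. Let $\rho$ be its rank over the field $\mathbb R(h)$. Choose a $\rho\times(\rho+1)$ submatrix of rank $\rho$. For a chosen column $r$, let $c_r$ be the signed minor omitting that column, with an empty determinant equal to $1$. For the other columns, let $c_r=0$. Then the $c_r$ are not all zero, and

$$\sum_rc_rx^r_k=0,\qquad\sum_rc_rz^r=0.$$

Set $U=\sum_rc_r\zeta^r$ and $P=\sum_rc_rH_r$. Both have degree at most $13d$ in each variable. Along $U$, the derivative of $a_k$ is zero, and that of $\tilde v_k$ is $P\tilde v_k$. Thus Lemma B.2 applies with $V=\tilde v_k$.

*Step 4: the rescaling survives.* We claim that

$$|c_rH_r|\le P^*\qquad\text{for every }r.\tag{7}$$

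It suffices to consider a chosen column $r$. Substitute (3), with a common $\lambda$, at all unpruned nodes of time $t_r$.

For $r'\ne r$, the vector $x^{r'}$ is unchanged. This is immediate when $r'>r$. When $r'<r$, it follows from (4), since $x^{r'}_{t_r}$ vanishes at the altered nodes. The diagonal matrices $\operatorname{diag}(-2h_{t,i}x^{r'}_{t,i})$ in (5) are unchanged for the same reason. Each term of $z^{r'}$ contains the factor $\Pi_{t_r}D_{t_r}$ exactly once. So column $r'$ becomes $(x_k^{r'},\lambda z^{r'})$.

For $r$ itself, $x_t^r=O(\lambda)$ whenever $t>t_r$. So column $r$ becomes $(O(\lambda),O(\lambda^2))$.

Let $\nu$ be the number of chosen rows among the last $d$. Then $c_r$ becomes $\lambda^\nu c_r$, while every other $c_{r'}$ becomes $O(\lambda^{\nu+1})$. The coefficient of $\lambda^\nu$ in $P$ is therefore $c_rH_r(0)$, where $H_r(0)$ is the value of $H_r$ at $\lambda=0$. Since $|H_r(0)|\ge|H_r|$, Cauchy's estimate proves (7).

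*Step 5: conclusion.* Apply Lemma B.1 with $q=13d$ and $p=2^{-(2d+2)N}/8$. With probability at least $7/8$, we have $P^*\le e^{Cd^2N^2}|P|$ for all patterns simultaneously. On the intersection of this event with $\mathcal G$, (6) and (7) show that the realized pattern almost surely has

$$P\ne0,\qquad\|U\|\le e^{Cd^2N^2}|P|.$$

Apply Lemma B.2 with $\beta=13dN$, and sum over the patterns. The probability in the proposition is at most $3/8+e^{Cd^2N^2}\varepsilon_0$. Since $N\le4d^2T$, the stated choice of $\varepsilon_0$ suffices. ∎

### B.4 Removing the sensitive nodes

**Proposition B.5 (Pruning).** *If $L\ge\exp(C(md)^2)$, with $C$ sufficiently large, then for every $y$,*

$$\mathbb P(|X_m-y|\le1)\le\mathbb P(|\tilde X_m-y|\le2)+3/m.$$

*Proof.* Here $N=md$. Put $p=m^{-2}d^{-m-1}$. Let $K$ denote quantities of size at most $e^{CN^2}$ that do not depend on $L$.

A path $\pi=(i_1,\dots,i_m)$ has weight

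$$w_\pi=(Wv)_{i_1}\prod_{t=2}^mW_{i_ti_{t-1}}\prod_{t=1}^mD_{t,i_t}.$$

We ignore paths whose weight is identically zero. Coordinate $i$ of $v_m=J_{0\to m}v$ is the sum of the weights of the paths ending at $i$. The vector $\tilde v_m$ omits the paths that meet a pruned node.

Substitute (3) with a separate $\lambda_n$ at each node. Different paths give different monomials in the $\lambda_n$, so Cauchy's estimate gives $|w_\pi|\le(v_{m,i_m})^*$. By Lemma B.1, except with probability $dp\le1/m$,

$$|w_\pi|\le K\|v_m\|\qquad\text{for all }\pi.\tag{8}$$

Next fix $\pi$, a time $t\ge2$ and an index $i$. Put $g=|W_{i_ti}|D_{t-1,i}$ and

$$R=\frac1s\frac{\partial\log|w_\pi|}{\partial\xi_{t-1,i}}=-2h_{t-1,i}\mathbf 1\{i=i_{t-1}\}-2h_{t,i_t}W_{i_ti}D_{t-1,i}+R'.$$

By the chain rule, $R$ is a polynomial of degree at most $2$ in each variable, and every term of $R'$ contains some factor $D_{t,j}$. Substituting $\lambda=0$ at all nodes of time $t$ gives $R^*\ge2g-2$. By Lemma B.1, except with probability $p$, the inequality $g>L$ implies $|R|\ge L/K$.

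Now apply Lemma B.2 with $V=w_\pi$, $U=e_{(t-1,i)}/s$, $P=R$, constant $Y$ and $\varepsilon=\sqrt L$. It gives

$$\mathbb P\big(g>L,\ |\log|w_\pi|-y|<\sqrt L\big)\le p+K/\sqrt L\le2p.$$

There are at most $md^{m+1}$ triples $(\pi,t,i)$. So, except with probability $2/m$, every path meeting a pruned node has $|\log|w_\pi|-y|\ge\sqrt L$.

If also $|X_m-y|\le1$, then (8) excludes $\log|w_\pi|\ge y+\sqrt L$. Consequently

$$\|v_m-\tilde v_m\|\le d^me^{y-\sqrt L}\le\|v_m\|/2,$$

and $|\tilde X_m-y|\le2$. ∎

### B.5 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Take $L=\min\{\|W\|,\exp(C(md)^2)\}$, so that $T\le C\Lambda$. If $L=\|W\|$, no node is pruned. Otherwise Proposition B.5 applies. In both cases it suffices to bound $\mathbb P(|\tilde X_m-y|\le2)$. We may assume $m\ge k$, since otherwise the claimed bound exceeds $1$.

Let $\ell=\lfloor m/k\rfloor$. Let $Y_0$ be the initial data, and let $Y_j$ record $a_{jk}$ and the line spanned by $\tilde v_{jk}$. If that vector is zero, let $Y_j$ be an absorbing state. Put $\Delta_j=\tilde X_{jk}-\tilde X_{(j-1)k}$, or $\Delta_j=0$ if $Y_j$ is absorbing.

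The pair $(Y_j,\Delta_j)$ is a function of $Y_{j-1}$ and the noise in block $j$. In particular, $Y_{j-1}$ determines the pruned set at the first time of that block. Hence, given $Y_0,\dots,Y_\ell$, the $\Delta_j$ and the increment over the last $m-\ell k$ steps are independent. The conditional law of $\Delta_j$ depends only on $(Y_{j-1},Y_j)$.

Define

$$q_j=\max_{i\in\mathbb Z}\mathbb P\big(|\Delta_j-i\varepsilon_0|<\varepsilon_0\mid Y_{j-1},Y_j\big),$$

with $q_j=0$ if $Y_j$ is absorbing. For fixed $Y_{j-1}$, the least maximizer is a measurable function of $Y_j$. Proposition B.4 therefore gives $\mathbb E[q_j\mid Y_0,\dots,Y_{j-1}]\le1/2$. By the Azuma–Hoeffding inequality, $\sum_j(1-q_j)\ge\ell/4$ except with probability $e^{-\ell/8}$.

If $Y_\ell$ is absorbing, then $\tilde X_m=-\infty$. Otherwise the conditional value of $Q(\Delta_j,\varepsilon_0/2)$ is at most $q_j$ for every $j$. Theorem A.2 now gives

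$$\mathbb P(|\tilde X_m-y|\le2)\le e^{-\ell/8}+\frac{C}{\varepsilon_0\sqrt\ell}\le\frac{\exp(Cd^6T^2)}{\sqrt m}.\qquad∎$$

*Proof of Corollary 3.2.* (i) Cover $[-\log\kappa,\log\kappa]$ by $\lceil\log\kappa\rceil$ intervals of length two. Every positive integer $m\le m^*$ then satisfies

$$(1-\alpha)\sqrt m\le\lceil\log\kappa\rceil\exp\big(Cd^6(1+\log^*(md))^2\big).$$

All three assertions follow.

(ii) Put $K=\exp(Cd^6(1+\log^*\|W\|)^2)$. The same covering argument gives $\mathbb P(|X_m-\lambda_1m|<\delta\sqrt m)\le K\delta+o(1)$. Hence $\mathbb P(|\sigma Z|<\delta)\le K\delta$ for a standard Gaussian $Z$. Take $\delta=1/(2K)$. Chebyshev's inequality gives $\sigma^2\ge\delta^2/2$. ∎

## C DEFERRED PROOFS FOR SECTION 4

In each construction we obtain $\mathbb P(|X_t|<\log\kappa)>1-\alpha$ for all $t\le m$. By Fatou's lemma, these finitely many strict inequalities survive small changes of $W$. We can therefore make $W$ invertible with no zero entry.

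### C.1 Slow saturation

For large $B$, take $W=1/\phi'(B)$, bias $B-W\phi(B)$, and $h_0=\phi(B)$. Then $x_t=a_t-B$ satisfies

$$x_t=\frac{\phi(B+x_{t-1})-\phi(B)}{\phi'(B)}+s\xi_t,\qquad x_0=0.$$

As $B\to\infty$, the ratio $\phi'(B+x)/\phi'(B)$ tends to $1$ locally uniformly in $x$. By induction, $x_t\to s(\xi_1+\dots+\xi_t)$ almost surely. Each one-step Jacobian $\phi'(B+x_t)/\phi'(B)$ thus tends to $1$, and $X_t\to0$. This proves Theorem 4.1(i). ∎

### C.2 A regulator

Put $f(a)=2\log\cosh a=-\log\tanh'(a)$. This function is $2$-Lipschitz and vanishes at $0$. Fix $b_*>0$ with $f(b_*)=4$.

**Lemma C.1.** *Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian scalars, let $\xi_0=0$, and let $\tau\in\{2,3\}$. Suppose that $G_t=0$ for $t\le0$, and that for $t\ge1$,*

$$G_t-G_{t-1}=2-4\cdot\mathbf 1\{G_{t-\tau}>0\}+E_t,\qquad|E_t|\le\tfrac12+\tfrac15(|\xi_{t-1}|+|\xi_t|).$$

*Then $\sup_t\mathbb Ee^{|G_t|}\le C$.*

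*Proof.* If $G_t>0$, let $r\in[0,t)$ be the last time with $G_r\le0$. If $G_t<0$, let it be the last time with $G_r\ge0$. After time $r$, all increments except possibly the first three have a main term of size $2$ directed towards zero. Hence

$$|G_t|\le12-\tfrac32(t-r)+\tfrac25\sum_{j=r}^t|\xi_j|.$$

Exponentiate and sum over the possible values of $r$. The resulting series converges because $\mathbb Ee^{2|\xi_1|/5}\le2e^{2/25}<e^{3/2}$. ∎

### C.3 One missing input direction

Write $y_t=(h_{t,1}-h_{t,2})/2$. For small $\delta>0$, take $h_0=(\delta,-\delta,-1)$ and

$$\begin{aligned}
a_{t,1}&=e^2y_{t-1}+\tfrac{b_*}2(1+h_{t-1,3})+s\xi_t,\\
a_{t,2}&=-e^2y_{t-1}+\tfrac{b_*}2(1+h_{t-1,3})+s\xi_t,\\
a_{t,3}&=\delta^{-3}(y_{t-1}-\delta-\delta^2)+s\xi'_t.
\end{aligned}$$

Define $G_t=0$ for $t\le0$, and

$$G_t=G_{t-1}+2-f\big(b_*\mathbf 1\{G_{t-2}>0\}+s\xi_t\big).$$

This process satisfies Lemma C.1, and $G_t\ne0$ almost surely for $t\ge1$.

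As $\delta\to0$, induction and the mean value theorem give, almost surely,

$$y_t/\delta\to e^{G_t},\qquad(1+h_{t,3})/2\to\mathbf 1\{G_{t-1}>0\},\qquad\liminf\delta|a_{t,3}|>0.$$

At $t=1$, the term $\delta^2$ ensures the last two assertions. The last assertion shows that the third row of $D_tW$ tends to zero. The limiting Jacobian multiplies $v=(1,-1,0)/\sqrt2$ by $e^{G_t-G_{t-1}}$, so $X_t\to G_t$.

By Lemma C.1, there is $\kappa=\kappa(\alpha)$ with $\mathbb P(|G_t|<\log\kappa)>1-\alpha$ for every $t$. Taking $\delta$ small enough for the given $m$ proves Theorem 4.1(ii). ∎

### C.4 Nearly quadratic horizon

*Step 1: nearly unbiased rounding.* Let $\eta\le1/4$ be the reciprocal of an integer. Define $\omega_j\ge0$ by $f(\omega_j)=j\eta$. Let $\hat f$ be the even step function equal to $j\eta$ on $[\omega_j,\theta_j)$ and to $(j+1)\eta$ on $[\theta_j,\omega_{j+1})$. Here $\theta_j\in(\omega_j,\omega_{j+1})$ is chosen, by the intermediate value theorem, so that $\int_{\omega_j}^{\omega_{j+1}}(f-\hat f)=0$. We have $|f-\hat f|\le\eta$.

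Since $f'(\omega_j)=2\sqrt{1-e^{-j\eta}}$ and $\omega_1\le C\sqrt\eta$, the cell lengths satisfy

$$\ell_j:=\omega_{j+1}-\omega_j\le C\big(\sqrt{\eta/(j+1)}+\eta\big).$$

Let $\gamma$ be any Gaussian density with variance $s^2$. A cell, or its reflection, contributes to $\int(f-\hat f)\gamma$ at most $\eta\ell_j$ times the oscillation of $\gamma$ on it. For $j\le1/\eta$, this oscillation is at most $C\ell_j$. For the remaining cells, $\ell_j\le C\eta$ and the oscillations sum to at most $C$. Therefore

$$\Big|\int(f-\hat f)\gamma\Big|\le C\eta^2\log(1/\eta).\tag{9}$$

*Step 2: an ideal controller.* Put $\bar a=\omega_{2/\eta}$, so that $\hat f(\bar a)=2$. Choose a step function $\chi$ with at most $C$ jumps, none at $0$, such that $|\chi-\tanh|\le s$ and $\chi(\bar a)=\tanh\bar a$. For $t\le0$, set $\mu_t=a_t=\bar a$ and $G_t=0$. For $t\ge1$, set

$$\begin{aligned}
\mu_t&=e^2\big(\tanh a_{t-1}-\chi(\mu_{t-1})\big)+b_*\mathbf 1\{G_{t-3}>0\},\\
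a_t&=\mu_t+s\xi_t,\qquad G_t=G_{t-1}+2-\hat f(a_t).
\end{aligned}$$

With $\xi_0=0$, we have

$$\big|a_t-b_*\mathbf 1\{G_{t-3}>0\}\big|\le e^2s(1+|\xi_{t-1}|)+s|\xi_t|.$$

Since $s=1/100$, Lemma C.1 applies. The same bound gives $\mathbb Ee^{f(a_t)}\le C$.

Let $F_t=\sum_{j=1}^t(2-f(a_j))$ and $m=\lfloor\eta^{-2}/\log(1/\eta)\rfloor$. The increments of $F_t-G_t$ are bounded by $\eta$, and their conditional means obey (9). Splitting off the martingale part gives, for $t\le m$,

$$\mathbb E|F_t|\le C+\eta\sqrt m+Cm\eta^2\log(1/\eta)\le C.\tag{10}$$

Put $B=\lceil3\log(1/\eta)\rceil$. Let $\mathcal E$ be the event that $|G_t|$ and $f(a_t)$ stay below $B-1$ up to time $m$. Then $\mathbb P(\mathcal E^c)\le Cme^{-B}\le C\eta$.

*Step 3: the network.* Use one tanh unit, the *carrier*, with pre-activation $a_t$. Add three groups of sign units, each unit outputting the sign of an affine function of the previous state.

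- At time $t$, the *predictor* compares $\mu_t$ with the jump points of $\chi$.
- At time $t+1$, the *meter* compares $\tanh a_t$ with $\pm\tanh\theta_j$ for $j\le B/\eta$.
- At time $t+2$, the *counter* compares $G_{t-1}+2-\hat f(a_t)$ with the points of $\eta(\mathbb Z+\frac12)\cap[-B,B]$.

On $\mathcal E$, the values $\chi(\mu_t)$, $\hat f(a_t)$ and $G_t$ are affine functions of the outputs of the respective groups. The indicator $\mathbf 1\{G_t>0\}$ is an affine function of one counter output. So each quantity is available, as an affine function of the state, one step before it is used. Initialize the units from the values prescribed for $t\le0$. Almost surely no comparison is a tie, and the width is $O(B/\eta)$.

Replace each sign unit by a tanh unit with its own noise, multiplying its affine function by $K$. As $K\to\infty$, the states up to time $m$ converge to the ideal ones almost surely on $\mathcal E$. The Jacobian rows of these units tend to zero, since they are of order $Ke^{-cK}$ for a path-dependent $c>0$. The carrier has self-weight $e^2$. Taking $v$ to be its coordinate vector therefore gives $X_t\to F_t$ on $\mathcal E$.

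By (10) and Markov's inequality, there is $\kappa=\kappa(\alpha)$ such that $m^*\ge m$ for all small $\eta$ and sufficiently large $K$. Given a large $d$, choose $\eta$ of order $(\log d)/d$ so that the network fits, and add disconnected units to reach width $d$. Then $m\ge cd^2/\log^3d$, which proves Theorem 4.1(iii). ∎
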